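# The Price of Privacy in Distributed Optimization via Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents seeks the maximum of the average $F$ of $N$ unknown functions in a reproducing kernel Hilbert space (RKHS). Each agent has bandit access to its own function only. We determine the cost of solving this problem while revealing nothing about the local functions beyond $F$. For a Matérn kernel, a lone agent needs about $n=\varepsilon^{-2-d/\nu}$ samples to reach accuracy $\varepsilon$. With bounded rewards and leakage $\delta$ in total variation, we show that the optimal number of rounds is
$$\frac nN+\min\Big\{\sqrt n,\ \log\frac1\delta\Big\},$$
up to logarithmic factors and an additive network delay. Perfect privacy therefore permits linear speedup up to $\sqrt n$ agents and no further. The square root comes from an exact characterization: the decision rules that a large, perfectly private network can approach with $T$ samples per agent are precisely the polynomials of degree at most $T$ in $F$. Under Gaussian noise the perfectly private answer changes to $n/N+\varepsilon^{-d/\nu}$, and we determine the minimax cumulative regret as well.

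## I. Introduction

In distributed optimization, agents cooperate to optimize an average of local objectives, which often encode data that their owners do not wish to disclose. Rai and Mou [1] posed the version in which the local functions are non-convex, unrelated to one another, and unknown even to their owners. They modeled it as a multi-agent kernelized bandit and presented privacy as a main benefit of their algorithm, MA-IGP-UCB, because its agents exchange only estimates of the global function.

Revealing only the global function is a natural goal, but exchanging estimates does not achieve it. After one round of MA-IGP-UCB, the estimate shared by agent $i$ is a known multiple of $y_{i,1}k(\cdot,x_{i,1})$, which discloses its first action and reward. We ask whether the goal can be met exactly, and how much of the benefit of cooperation survives.

Secure computation does not settle this question. It hides everything except the output, and here the output is a function of noisy samples. If all agents sample the same points, each must cover the whole action space, however large the network is. If they divide the points, even at random, the law of the output generally depends on how the local functions differ. Privacy thus restricts where the agents may sample, and its price is paid in samples.

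### A. Related work

*a) Kernelized bandits:* The single-agent theory was developed in [2], [3], and the Matérn rates are known from [4]–[6]. For the present problem, [1] reports per-agent regret $\mathcal O^*(N^2\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. Pavlovic, Salgia and Zhao [7] attain the rate of a central learner with $NT$ samples when all agents have the same function. Personalized objectives are treated in [8]. These works have no formal privacy guarantee. Differential privacy, a different requirement, is studied for heterogeneous users in [9], [10].

*b) Private distributed optimization:* Our definition follows Gupta, Gade, Chopra and Vaidya [11]. They protect polynomial coefficients of cost functions that are known to their owners, so no sampling is involved. Feigenbaum et al. [12] observed that an approximate answer can leak more than an exact one, and introduced functional privacy to exclude this. We use standard tools for secure computation [13]–[15] and masked summation [16].

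*c) The polynomial method:* Our lower bound builds on the symmetrization argument of Nisan and Szegedy [17], which Beals et al. [18] extended to quantum query algorithms. The polynomials in our algorithm are classical counterparts of Grover search [19] and amplitude estimation [20]. Poissonization and moment matching are familiar from distribution estimation [21]. Approximate degree has also been related to secret sharing, through a different duality [22]. We know of no earlier result that identifies the per-party sample complexity of private computation with polynomial degree.

### B. Contributions

- We determine the number of rounds needed for private optimization with bounded rewards, for every smoothness, dimension, number of agents and leakage level (Theorem 1). The algorithms are decentralized and tolerate any minority coalition on a sufficiently connected graph. The lower bounds hold even with a trusted server and a single curious agent.
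- Under Gaussian noise, we show that perfect privacy adds the noise-free complexity of a lone agent, both in sample complexity and in regret (Theorems 1 and 2).
- With bounded rewards, we attain the regret of a central learner at an additive cost of $\mathcal O^*(\log(1/\delta))$. For $\delta=0$, we find the smallest regret that any number of agents can attain (Theorem 2).
- We characterize everything that a large network can decide with perfect privacy (Theorem 3).

Section II formulates the problem and Section III states the known results that we use. Section IV gives the algorithms, Section V their guarantees, and Section VI the characterization. Section VII concludes. Proofs are in the Appendix.

*Notations:* Constants $C,c_0,c_1,\dots$ and those in $\mathcal O(\cdot)$ depend only on $d$, the kernel, and the parameters $B,\eta$ below. The notation $\mathcal O^*$ also hides powers of logarithms of $N$, $T$, inverse accuracies and inverse failure probabilities, but never of $1/\delta$. We set $\log(1/0)=\infty$.

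## II. Problem Formulation

There are $N\ge3$ agents on a known undirected graph $\mathcal G$. An *instance* consists of measurable functions $f_i:\mathcal D\to[-1,1]$ on $\mathcal D=[0,1]^d$, together with their reward laws. The objective is
$$\max_{x\in\mathcal D}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i .$$
In round $t$, agent $i$ pulls a point $x_{i,t}$ and observes a fresh reward $y_{i,t}$ with mean $f_i(x_{i,t})$. It then exchanges messages with its neighbors over private links. As in [1], message size and computation are unrestricted.

The *view* of a coalition $\mathcal C$ of agents consists of its members' random choices, actions, rewards and received messages. All agents follow the algorithm.

**Definition 1.** An algorithm has *leakage $\delta$ against $\mathcal C$* if the laws of the view of $\mathcal C$ are within $\delta$ in total variation for any two instances that have the same $F$ and the same reward laws on $\mathcal C$. It is *$(c,\delta)$-private* if this holds whenever $|\mathcal C|\le c$. The case $\delta=0$ is *perfect privacy*.

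Privacy is required on all instances. Accuracy is required only on *admissible* instances, namely those satisfying the next assumption.

**Assumption 1.** The kernel $k$ is Matérn with smoothness $\nu>0$ and $k(x,x)=1$. Each $f_i$ satisfies $\|f_i\|_k\le B$ for a fixed $B\in(0,1]$.

**Assumption 2.** The rewards follow one of two sub-Gaussian models, and the agents know which. *Bounded rewards* lie in $[-1,1]$ and have an arbitrary law depending on $(i,x)$. *Gaussian rewards* have law $\mathcal N(f_i(x),\eta^2)$ for a fixed known $\eta>0$.

**Assumption 3.** We have $1\le c<N/2$, and any two non-adjacent agents are joined by $c+1$ internally disjoint paths of length at most $\Lambda$, where $\Lambda\ge1$.

By Menger's theorem, every $(c+1)$-connected graph has such a $\Lambda$. This is the connectivity used in [11]. On the complete graph, $\Lambda=1$.

Let $x^*$ maximize $F$. Define $T^*(\varepsilon,\delta)$ as the least number of rounds in which a $(c,\delta)$-private algorithm lets each agent $j$ name a point $\hat x_j$ with $\mathbb E[F(x^*)-F(\hat x_j)]\le\varepsilon$ on every admissible instance. The cumulative regret of [1] is
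$$R(T)=\sum_{t=1}^T\Big(F(x^*)-\frac1N\sum_{j=1}^NF(x_{j,t})\Big).$$
Let $R^*(T,\delta)$ be the infimum over $(c,\delta)$-private algorithms of the supremum of $\mathbb E R(T)$ over admissible instances.

## III. Preliminaries: Secure Computation and Polynomial Bounds

We describe the algorithms using a *mediator*, a trusted party who can talk privately with every agent at any time. The following result removes it.

**Fact 1** ([14], following [13]). Every $N$-party function on a finite domain, with a separate output for each party, has a perfectly correct two-round protocol over private pairwise channels in which the view of any coalition of fewer than $N/2$ parties can be sampled exactly from that coalition's inputs and outputs.

This covers randomized functions with rational probabilities: each agent supplies a uniform residue modulo a common denominator, and the sum serves as the random seed. A private channel is simulated on $\mathcal G$ by sending $c+1$ additive shares along disjoint paths [15]. Hence one finite, rational call to the mediator costs $\mathcal O(\Lambda)$ rounds and adds no leakage. During those rounds the agents pull a public default point.

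Our algorithms run in phases with fresh randomness, and the parameters of a phase depend only on earlier public outputs. The leakage of such an algorithm is at most the sum of the leakages of its phases.

**Fact 2** (Markov, Chebyshev, Bernstein; see [23]). Let $P$ be a real polynomial of degree at most $D$.

1. If $|P|\le1$ on $[0,1]$, then $|P'|\le2D^2$ on $[0,1]$, and $|P(u)|\le(4u)^D$ for $u\ge1$.
2. If $|P|\le1$ on $[-1,1]$, then $|P(z)|\le(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$ for complex $z$. By Cauchy's estimate, the coefficient of $z^r$ has modulus at most $e^{D\varrho}\varrho^{-r}$ for every $\varrho>0$.

## IV. Algorithm

Fix points $z_1,\dots,z_K$, called nodes. Suppose that each agent pulled each node a Poisson number of times and rounded the rewards to bits. The total numbers of ones and zeros would then be Poisson variables whose means depend only on $F$. A Poisson count is unbounded, however, and truncating it leaks information.

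We instead use a bounded count whose first $\kappa$ moments are Poisson, and release only decisions that are polynomials of degree at most $\kappa$ in the totals. Such decisions cannot distinguish the two laws.

A *weight system of degree $\kappa$* is a finite family $(W_\omega)_{\omega\in\Omega}$ of polynomials in $(A,M)\in\mathbb R^K\times\mathbb R^K$, of total degree at most $\kappa$. On integer vectors with $0\le A\le M$ it must satisfy
$$W_\omega(A,M)\ge0,\qquad \sum_\omega W_\omega(A,M)=W(M)>0, \tag{1}$$
where $W$ does not depend on $A$.

> **Algorithm 1 (Private sampler).** *Input:* nodes $z_1,\dots,z_K$, an integer $m\ge1$, a weight system of degree $\kappa\ge1$, and a default point.
>
> 1. Put $\lambda=mK/N$ and $L=\kappa+\lfloor4\lambda\rfloor$. Let $\mu$ be a law on $\{0,\dots,L\}$ with the first $\kappa$ moments of $\mathrm{Poisson}(\lambda)$ (Lemma 2).
> 2. Let $Q$ be the law of the count array $(M_{ia})$ obtained when each agent $i$ independently draws $\ell_i\sim\mu$ and assigns $\ell_i$ pulls independently and uniformly to the nodes. Write $M_a=\sum_iM_{ia}$.
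> 3. The mediator draws the array from the law with density $W(M)/Z$ with respect to $Q$, where $Z=\mathbb E_QW(M)$. It sends row $i$ to agent $i$ only.
> 4. In the next $L$ rounds, agent $i$ pulls each $z_a$ exactly $M_{ia}$ times and otherwise pulls the default point. It turns each node reward $y$ into a random bit with mean $(1+y)/2$. Let $A_{ia}$ be its number of ones at $z_a$, and let $A_a=\sum_iA_{ia}$.
> 5. The mediator receives all counts and announces $\omega$ with probability $W_\omega(A,M)/W(M)$.

We next construct weights that carry out a prescribed rule on estimates of $F$. Fix an accuracy $\zeta\in(0,1/2]$. Lemma 4 provides a finite set $V\subset[0,1]$ and polynomials $(q_v)_{v\in V}$ of degree at most $D=\mathcal O^*(1/\zeta)$. For $u\in[0,1]$, the vector $q(u)$ is a probability distribution concentrated near $u$.

The quantity $u_a=A_a/(2m)$ is typically close to $(1+F(z_a))/4$. Accordingly, we call $v\in V^K$ *accurate* if $|4v_a-1-F(z_a)|\le\zeta$ for all $a$.

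A *rule* assigns a probability vector $(g_\omega(v))_{\omega\in\Omega}$ to each $v\in V^K$. It has *order $r$* if every $g_\omega$ is a sum of functions that each depend on at most $r$ coordinates. For such a rule, define
$$W_\omega(A,M)=\sum_{v\in V^K}g_\omega(v)\prod_{a=1}^Kq_{v_a}(u_a)+\Pi(M), \tag{2}$$
$$\Pi(M)=\sum_{\substack{S\subseteq\{1,\dots,K\}\\1\le|S|\le r}}\ \prod_{a\in S}\chi(M_a),\qquad \chi(t)=2|V|\Big(\frac{2t}{3m}\Big)^{6D}.$$

**Remark 1.** The first term of (2) can be negative when some $u_a>1$. Clipping it would destroy its low degree, and with it perfect privacy. The term $\Pi$ restores positivity, has low degree and tiny mean, and does not involve the rewards. Step 3 absorbs it into the sampling design.

To optimize $F$, we need a rule of small order that finds a maximum. Let $\mathsf T_s$ denote the Chebyshev polynomial of degree $s$.

> **Algorithm 2 (Private search).** *Input:* a finite set $X\subset\mathcal D$, an accuracy $\varepsilon$, a failure probability $\beta$, and a default point.
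>
> 1. Use Lemma 1 to split $X$ into $H=\mathcal O(\varepsilon^{-d/\nu})$ cells, each with at most $J=\mathcal O(1)$ nodes. Put $\zeta=\varepsilon/(2J)$.
> 2. For $v\in V^K$, let $\hat F_v$ be the interpolant of the values $4v_a-1$. The score of a cell is the maximum of $\hat F_v$ on it. Let $\mathrm{rk}(h)$ be the number of cells that beat cell $h$, with ties broken by index.
> 3. Define a rule that selects cell $h$ with probability proportional to $\mathsf T_s\big(1+\frac{1-\mathrm{rk}(h)}H\big)^2$, where $s=\lceil C\sqrt H\log(H/\beta)\rceil$. It outputs $h$ and the coordinates of $v$ in that cell.
> 4. Run Algorithm 1 with the weights (2) and the parameters of Lemma 5. Return a maximizer of the interpolant in the announced cell.

For cumulative regret we also use phased elimination, as in [6].

> **Algorithm 3 (Private elimination).** *Input:* a finite set $X_1\subset\mathcal D$ and a number of phases $\ell_*$. For $\ell=1,\dots,\ell_*$:
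>
> 1. Apply Lemma 1 to $X_\ell$ with accuracy $\varepsilon_\ell=2^{-\ell}$.
> 2. Estimate $F$ privately at all nodes to accuracy $\varepsilon_\ell/(2J)$ by Lemma 7, using a default point in $X_\ell$. Form the interpolant $\hat F$.
> 3. Set $X_{\ell+1}=\{x\in X_\ell:\hat F(x)\ge\max_{X_\ell}\hat F-2\varepsilon_\ell\}$.
>
> Afterwards, play any remaining point.

## V. Sample Complexity and Regret Bounds

Assumptions 1–3 are in force throughout this section.

**Theorem 1.** Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a constant. Let $0\le\delta\le1/2$ and $n=\varepsilon^{-2-d/\nu}$.

(a) With bounded rewards,
$$c_0\Big(\frac nN+\min\Big\{\sqrt n,\frac{\log(1/\delta)}{\log(N/\varepsilon)}\Big\}\Big)\le T^*(\varepsilon,\delta)\le\mathcal O(\Lambda)+\mathcal O^*\Big(\frac nN+\min\Big\{\sqrt n,\log\frac1\delta\Big\}\Big).$$

(b) With Gaussian rewards,
$$c_0\Big(\frac nN+\varepsilon^{-d/\nu}\Big)\le T^*(\varepsilon,0)\le\mathcal O(\Lambda)+\mathcal O^*\Big(\frac nN+\varepsilon^{-d/\nu}\Big).$$

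By part (a), $T$ perfectly private rounds are worth $T\min\{N,T\}$ samples rather than $NT$, up to logarithms and the network delay. When $\nu<d/2$, we have $\sqrt n\ll\varepsilon^{-d/\nu}$. A large network then finds the maximum with perfect privacy although each agent visits a vanishing fraction of the nodes.

**Theorem 2.** Let $\bar R=T(NT)^{-\nu/(2\nu+d)}$, the per-agent regret rate of a central learner with $NT$ samples.

(a) With Gaussian rewards,
$$c_0\big(\bar R+T^{1-\nu/d}\big)\le R^*(T,0)\le\mathcal O^*\big(\Lambda+\bar R+T^{1-\nu/d}\big).$$

(b) With bounded rewards and $0<\delta\le1/2$,
$$c_0\bar R\le R^*(T,\delta)\le\mathcal O^*\big(\Lambda+\bar R+\log(1/\delta)\big).$$

(c) With bounded rewards,
$$c_0\big(\bar R+T^{d/(2\nu+d)}\big)\le R^*(T,0)\le\mathcal O^*\big(\Lambda+\bar R+T^{d/(\nu+d)}\big).$$
If $N\ge T^2$, then $R^*(T,0)\le\mathcal O^*\big(\Lambda+T^{d/(2\nu+d)}\big)$.

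These upper bounds are sublinear in $T$ for every $\nu>0$. The bound reported in [1] is sublinear only for $\nu>d/2$ and grows as $N^2$. In part (c), our bounds match for $N\le T^{\nu/(\nu+d)}$ and for $N\ge T^2$, up to logarithms and $\Lambda$.

**Remark 2.** All lower bounds hold on every graph, with a mediator, and with privacy required only against single agents.

**Remark 3.** The two reward models differ because a Gaussian experiment depends analytically on its means over the whole real line. Perfect privacy then extends to configurations in which one agent carries almost all of $\sum_if_i$, and that agent must do the search essentially alone. With bounded rewards no agent can carry that much.

## VI. Extension

The role of polynomials is not specific to kernels or to maximization. Consider $K$ arms with bounded rewards and arbitrary mean vectors $f_i\in[-1,1]^K$. The agents, helped by a mediator, must announce a common element of a finite set $\Omega$.

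**Theorem 3.** Let $T\ge2$, and let $(p_\omega(F))_{\omega\in\Omega}$ be a probability vector for each $F\in[-1,1]^K$. The following are equivalent.

(a) Each $p_\omega$ is a polynomial of total degree at most $T$.

(b) For every $\xi>0$ and all large $N$, some algorithm with $T$ pulls per agent and zero leakage against every coalition satisfies $|\mathbb P(\omega)-p_\omega(F)|\le\xi$ for all $\omega$ and all instances.

(c) For every $\xi>0$, the same accuracy is achieved for some $N\ge3$ with $T$ pulls per agent and zero leakage against single agents.

The output probabilities of a quantum algorithm that makes $q$ queries to a $K$-bit string are multilinear polynomials of degree at most $2q$ [18]. By multilinearity they form a probability vector on the whole cube. A large private network can therefore reproduce any such algorithm with $2q$ classical pulls per agent. Conversely, every lower bound on approximate degree applies to perfectly private networks of any size.

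## VII. Discussion and Conclusion

Agents can optimize an average of unknown non-convex functions while revealing only that average. With bounded rewards, the price is $\min\{\sqrt n,\log(1/\delta)\}$ additional rounds, up to logarithms and the network delay. No number of agents removes it.

**Future work.** We have not determined the perfectly private cumulative regret for bounded rewards when $T^{\nu/(\nu+d)}<N<T^2$, or the dependence on positive $\delta$ under Gaussian noise. We do not claim that the term $\Lambda$ is optimal. Our results count samples and rounds, and the messages produced by Fact 1 can be exponentially long. Efficient implementations, and protection against agents who deviate from the algorithm, remain open.

## Appendix

**Lemma 1.** There is a constant $J$ with the following property. For $0<\varepsilon\le1$, every finite $X\subset\mathcal D$ can be split into $\mathcal O(\varepsilon^{-d/\nu})$ cells, each containing at most $J$ nodes. There are coefficients $b_z(x)$, indexed by the nodes $z$ in the cell of $x$, such that
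$$\hat F(x)=\sum_zb_z(x)y_z\quad\text{satisfies}\quad\max_X|\hat F-F|\le\varepsilon$$
whenever $\|F\|_k\le1$ and $|y_z-F(z)|\le\varepsilon/(2J)$ at all nodes.

**Proof of Lemma 1.** The function $F$ extends to $\mathbb R^d$ with a Fourier transform satisfying $\int|\tilde F(\xi)|^2(1+|\xi|^2)^{\nu+d/2}d\xi\le C$; see [24]. Let $p=\lfloor\nu\rfloor$ and consider a cube of side $h$ with corner $x_0$. In the inversion formula, replace $e^{i\xi\cdot(x-x_0)}$ by its Taylor polynomial of degree $p$ when $|\xi|\le1/h$, and by zero otherwise. By Cauchy–Schwarz, the resulting polynomial differs from $F$ on the cube by at most
$$C\Big(\int\min\{1,h|\xi|\}^{2p+2}|\xi|^{-2\nu-d}d\xi\Big)^{1/2}=C'h^\nu .$$
The integral converges because $0<\nu<p+1$.

Let the cells be the intersections of $X$ with the cubes of a grid of side $h$. Let $\psi(x)\in\mathbb R^J$ list the monomials of degree at most $p$. In each cell, choose nodes whose vectors $\psi(z)$ form a basis of maximal volume for the span of the cell's vectors, as in [25]. Cramer's rule gives $\psi(x)=\sum_zb_z(x)\psi(z)$ with $|b_z(x)|\le1$. These coefficients reproduce polynomials of degree $p$, so $|\hat F-F|\le\varepsilon/2+(J+1)C'h^\nu$. Take $h$ to be a small constant times $\varepsilon^{1/\nu}$. ∎

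**Lemma 2.** For $\lambda>0$ and $\kappa\ge1$, there is a law $\mu$ on $\{0,\dots,L\}$, $L=\kappa+\lfloor4\lambda\rfloor$, whose first $\kappa$ moments are those of $\mathrm{Poisson}(\lambda)$. It can be chosen rational if $\lambda$ is rational.

**Proof of Lemma 2.** Let $P_\ell=e^{-\lambda}\lambda^\ell/\ell!$, and let $h_0,\dots,h_\kappa$ be the Lagrange basis for the points $0,\dots,\kappa$. Set
$$\mu(j)=P_j+\sum_{\ell>L}P_\ell h_j(\ell)\quad(j\le\kappa),\qquad\mu(j)=P_j\quad(\kappa<j\le L).$$
Then $\mu$ and the Poisson law give the same integral to every polynomial of degree at most $\kappa$. For $\ell>\kappa$ we have $|h_j(\ell)|\le\ell!/\big((\ell-\kappa)!\,j!\,(\kappa-j)!\big)$. The correction to $P_j$ therefore has modulus at most
$$P_j\frac{\lambda^{\kappa-j}}{(\kappa-j)!}\sum_{s>4\lambda}\frac{\lambda^s}{s!}\le P_j\,e^\lambda\,e^{e\lambda-4\lambda}\le P_j .$$
Thus $\mu\ge0$. For rational $\lambda$, the laws with the required moments form a nonempty rational polytope, which has a rational vertex. ∎

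Write $\mathbb E_F$ for expectation when the variables $A_a$ and $M_a-A_a$ are independent and Poisson, with means $m(1+F(z_a))/2$ and $m(1-F(z_a))/2$ respectively.

**Lemma 3.** With a mediator, Algorithm 1 has zero leakage against every coalition. Moreover,
$$\mathbb P(\omega)=\mathbb E_FW_\omega/Z,\qquad Z=\mathbb E_FW. \tag{3}$$

**Proof of Lemma 3.** Consider the reference experiment in which the array is drawn from $Q$ and Step 4 is then performed. In it, the data of different agents are independent. The factor $W(M)$ in Step 3 cancels the denominator in Step 5. So the true joint law of all data and $\omega$ has density $W_\omega(A,M)/Z$ with respect to the reference law times counting measure on $\Omega$.

In the reference experiment, given $\ell_i$, the $2K$ counts $(A_{ia},M_{ia}-A_{ia})_a$ are multinomial with cell probabilities $(1\pm f_i(z_a))/(2K)$. A joint factorial moment of total order $s\le\kappa$ equals the corresponding product of cell probabilities times
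$$\mathbb E[\ell_i(\ell_i-1)\cdots(\ell_i-s+1)]=\lambda^s .$$
Hence these counts have the same moments up to order $\kappa$ as independent Poisson variables with means $m(1\pm f_i(z_a))/(2N)$.

Fix the data of a coalition $\mathcal C$ and integrate the density over the other agents. Since $W_\omega$ has degree at most $\kappa$, their counts may be replaced by Poisson counts, one agent at a time. The totals over these agents are then independent Poisson variables with means
$$\frac m{2N}\sum_{i\notin\mathcal C}\big(1\pm f_i(z_a)\big).$$
These means are determined by $F$ and $(f_j)_{j\in\mathcal C}$. The constant $Z$ does not depend on the instance, and the reference law of the coalition's data depends only on its own reward laws. This proves zero leakage. Taking $\mathcal C=\emptyset$ gives (3). ∎

**Lemma 4.** For $0<\zeta\le1/2$ there is a set $V\subset[0,1]$ with $|V|=\mathcal O(1/\zeta)$ such that the following holds. For every $\beta\in(0,1/2)$ there are rational polynomials $(q_v)_{v\in V}$ of degree $\mathcal O(\log(1/\beta)/\zeta)$ with $\sum_vq_v\equiv1$ and, for all $u\in[0,1]$,
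$$q_v(u)\ge0,\qquad\sum_{|v-u|>\zeta/8}q_v(u)\le\beta .$$

**Proof of Lemma 4.** Write $u=(1+\cos\theta)/2$. Let $\theta_j=2\pi j/s$ for $0\le j<s$, and let
$$\Phi(t)=\Big(\frac{\sin(st/2)}{s\sin(t/2)}\Big)^2 .$$
This is a trigonometric polynomial of degree $s-1$ with constant term $1/s$, so $\sum_j\Phi(\theta-\theta_j)=1$. Give the value $(1+\cos\theta_j)/2$ the probability $[\Phi(\theta-\theta_j)+\Phi(-\theta-\theta_j)]/2$. This probability is even in $\theta$, and hence is a polynomial in $u$ of degree less than $s$.

An error above $\zeta/8$ requires $\theta_j$ to be at circular distance more than $\zeta/4$ from both $\theta$ and $-\theta$. Since $\Phi(t)\le\pi^2/(st)^2$ for $|t|\le\pi$, this has probability at most $1/4$ when $s=\lceil C/\zeta\rceil$.

The median of an odd number $\mathcal O(\log(1/\beta))$ of independent draws fails with probability at most $\beta/4$, and its law has the stated degree. Mix this law with the uniform law, with weight $\beta/4$, to make it strictly positive. Then perturb the coefficients to rational values while keeping the sum equal to one. ∎

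**Lemma 5.** Let $g$ be a rational rule of order $r\ge1$, let $\beta\in(0,1/2)$, and put $\mathcal L=\log\frac{K|\Omega|}{\zeta\beta}$. There are $D=\mathcal O(\mathcal L/\zeta)$ and $m=\mathcal O(\mathcal L/\zeta^2)$ for which (2) is a rational weight system of degree $6rD$. With these weights, Algorithm 1 satisfies
$$\mathbb P(\omega\in E)\ge(1-\beta)\min_{v\text{ accurate}}\ \sum_{\omega\in E}g_\omega(v)\qquad\text{for all }E\subseteq\Omega. \tag{4}$$
Each agent is assigned at most $\lambda+\beta L$ node pulls in expectation.

**Proof of Lemma 5.** Apply Lemma 4 with failure probability $\beta/(4K)$. Let the integer $D$ be at least the resulting degree and at least $\log(8K|V||\Omega|/\beta)$. Take an integer $m\ge\max\{24D,C\mathcal L/\zeta^2\}$.

*Degree.* Since $\sum_vq_v\equiv1$, a summand of $g_\omega$ that depends on $r$ coordinates contributes degree at most $rD$ to (2). The degree of $\Pi$ is at most $6rD$. Also $\sum_\omega W_\omega=1+|\Omega|\Pi(M)$, which is positive and independent of $A$.

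*Positivity.* Write $q(u_a)=\bar q_a+\sigma_a$, where $\bar q_a=q(\min\{u_a,1\})$ is a probability vector. The vector $\sigma_a$ has total mass zero and vanishes if $u_a\le1$. If $u_a>1$, Fact 2 gives
$$\|\sigma_a\|_1\le2|V|(4u_a)^D\le2|V|(4u_a/3)^{6D}\le\chi(M_a).$$
Expand the product in (2) according to the set $S$ of coordinates at which $\sigma_a$ is chosen. A term with $|S|>r$ vanishes, because each summand of $g_\omega$ ignores some coordinate in $S$. Since $0\le g_\omega\le1$, a term with $1\le|S|\le r$ has modulus at most $\prod_{a\in S}\chi(M_a)$. Therefore
$$W_\omega(A,M)\ge\sum_vg_\omega(v)\prod_a\bar q_a(v_a)\ge0, \tag{5}$$
which completes the verification of (1).

*Normalization.* Under $\mathbb E_F$, the $M_a$ are independent $\mathrm{Poisson}(m)$ variables. Use $x\le e^{x-1}$, and $e^t-1\le1.1t$ for $t=4D/m\le1/6$. This gives
$$\mathbb E_F\chi(M_a)\le2|V|\exp\big(-6D+m(e^t-1)\big)\le2|V|e^{-D}\le\frac\beta{4K|\Omega|}.$$
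Thus $\mathbb E_F\Pi\le e^{\beta/(4|\Omega|)}-1\le\beta/(2|\Omega|)$, and $1\le Z\le1+\beta/2$.

*Accuracy.* In the Poisson model, the Poisson tail bound shows that $|u_a-(1+F(z_a))/4|>\zeta/8$ with probability at most $\beta/(4K)$. Outside this event, $u_a<1$. So a vector with coordinates drawn independently from the $\bar q_a$ is accurate with probability at least $1-\beta/2$. Combining (3), (5) and $(1-\beta/2)/(1+\beta/2)\ge1-\beta$ proves (4).

Finally, $\mathbb E_Q\Pi=\mathbb E_F\Pi$ by (3). The expected number of assigned pulls is therefore $\mathbb E_Q[\ell_i(1+|\Omega|\Pi)]/Z\le\lambda+\beta L$. ∎

**Lemma 6.** Algorithm 2 is perfectly private and takes $\mathcal O(\Lambda)+\mathcal O^*(\sqrt n+n/N)$ rounds, where $n=\varepsilon^{-2-d/\nu}$. On admissible instances, its output satisfies $F(\hat x)\ge\max_XF-2\varepsilon$ with probability at least $1-2\beta$.

**Proof of Lemma 6.** The ranks are a permutation of $0,\dots,H-1$, so the normalizing constant in Step 3 does not depend on $v$. The rank of $h$ is a sum of indicators, each depending on $h$ and one other cell. The rule is therefore rational and has order $r=J(2s+1)=\mathcal O^*(\sqrt H)$.

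The cell of rank zero has weight $\mathsf T_s(1+1/H)^2\ge\frac14(1+\sqrt{2/H})^{2s}$. Every other cell has weight at most one. So the best cell is selected with probability at least $1-\beta$. When $v$ is accurate and this cell is selected, Lemma 1 shows that the output is $2\varepsilon$-optimal in $X$. Now apply (4).

Privacy follows from Lemma 3 and Fact 1. For the running time, $\kappa=6rD=\mathcal O^*(\sqrt H/\varepsilon)=\mathcal O^*(\sqrt n)$ and $\lambda=mK/N=\mathcal O^*(n/N)$. ∎

**Lemma 7.** The network can publish estimates of $F$ at $K$ nodes, all within $\zeta\le1/2$ with probability at least $1-\beta$, in
$$\mathcal O(\Lambda)+\mathcal O^*\Big(\frac K{N\zeta^2}+U\Big)$$
rounds, pulling only the nodes and a default point. Here

1. $U=K$ for Gaussian rewards and zero leakage;
2. $U=K/\zeta$ for bounded rewards and zero leakage;
3. $U=\log(1/\delta)$ for bounded rewards and leakage $\delta\in(0,1/2]$.

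**Proof of Lemma 7.** *Case 1.* Every agent pulls every node $\lceil C\log(K/\beta)/(N\zeta^2)\rceil$ times and forms the sample mean $\bar y_{ia}$. The network computes $\sum_i\bar y_{ia}/N$ modulo $4$ and reads the result in $[-2,2)$. Accuracy follows from the Gaussian tail bound.

The sum is computed by masking [16]. For each node, each edge carries a uniform element of $\mathbb R/4\mathbb Z$, which one endpoint adds and the other subtracts. The masked values are then flooded. The graph $\mathcal G\setminus\mathcal C$ is connected by Assumption 3. Given the masks on edges touching $\mathcal C$, the other agents' masked values are therefore uniform subject to their sum. So $\mathcal C$ learns only $\sum_{i\notin\mathcal C}\bar y_{ia}/N$ modulo $4$, whose law depends only on $\sum_{i\notin\mathcal C}f_i(z_a)$.

*Case 2.* Apply Lemmas 3 and 5 to each node separately, with the identity rule and failure probability $\beta/K$. The $K$ copies sample one after another, but make their calls to the mediator simultaneously.

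*Case 3.* Put $m=\lceil C\log(K/\beta)/\zeta^2\rceil$, $\lambda=mK/N$ and $\delta'=\min\{\delta,\beta\}$. Each agent draws $\ell_i\sim\mathrm{Poisson}(\lambda)$ and assigns these pulls uniformly to the nodes. It performs them, rounding rewards to bits, if $\ell_i\le L=\lceil2\lambda+\log(2N/\delta')\rceil$. Otherwise it performs none. The mediator announces the estimates $2A_a/m-1$.

Without the cutoff, the procedure has zero leakage by additivity of Poisson variables, and it is accurate with probability at least $1-\beta/2$. The cutoff is triggered with probability at most $Ne^{(e-1)\lambda-L}\le\delta'/2$. Both claims follow by coupling. ∎

We now construct the hard instances. Partition $\mathcal D$ into $K=s^d$ equal cubes. Let $\phi_a$ be a rescaled copy of a fixed smooth bump, supported inside cube $a$, with values in $[0,1]$ and maximum one. The Fourier form of the norm gives $\|\phi_a\|_k\le Cs^\nu$. For small $\Delta$ we can thus choose $K\asymp\Delta^{-d/\nu}$ with $\|\Delta\phi_a\|_k\le B$.

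In instance $a$, all agents have $f_i=\Delta\phi_a$. In instance $0$, all functions are zero. Bounded rewards are taken to be $\pm1$. Let $\hat x$ be any point computed from the view of a fixed agent $j$ after $T\ge1$ rounds, and put
$$\bar p=\frac1K\sum_{a=1}^K\mathbb P_a(\hat x\in\text{cube }a).$$
The expected error of $\hat x$, averaged over $a$, is at least $\Delta(1-\bar p)$.

**Lemma 8.** There are constants $c_1,\Delta_0>0$ such that, for $\Delta\le\Delta_0$, we have $\bar p\le1/2$ in each of the following cases.

1. $NT\Delta^2\le c_1K$.
2. Rewards are Gaussian, the leakage against $\{j\}$ is zero, and $T\le c_1K$.
3. Rewards are bounded, the leakage against $\{j\}$ is $\delta\le(2N^2T)^{-2T-1}/300$, and $T\Delta\le c_1\sqrt K$.

**Proof of Lemma 8.** Taking $\Delta_0\le1/4$ small makes $K$ larger than any prescribed constant.

*Case 1.* This is the usual change of measure [4]. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ is at most $C\Delta^2$ times the expected number of pulls in cube $a$ under $\mathbb P_0$. The inequalities of Pinsker and Jensen give $\bar p\le1/K+\sqrt{CNT\Delta^2/K}$.

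*Case 2.* Fix $a$ and an agent $i\ne j$. For real $z$, set
$$f_j=\Delta\phi_a,\qquad f_i=(1+(N-2)z)\Delta\phi_a,\qquad f_l=(1-z)\Delta\phi_a\quad(l\ne i,j).$$
The average does not depend on $z$, and these are valid instances for $|z|\le1/N$. By privacy, $G(z)=\mathbb P(\hat x\in\text{cube }a)$ is constant on that interval.

The algorithm can be run for every real $z$. The likelihood ratio against $z=0$ has the form $\exp(zY-z^2Y')$, where $Y'$ is bounded and $Y$ has all exponential moments. Hence $G$ is entire, and $G(0)=G(1)$.

At $z=1$, the execution can be coupled with instance $0$ until agent $i$ or $j$ pulls a point in cube $a$. Consequently
$$\mathbb P_a(\hat x\in\text{cube }a)\le\mathbb P_0(\hat x\text{ or some pull of }i\text{ or }j\text{ lies in cube }a).$$
Summing over $a$ gives $\bar p\le(2T+1)/K$.

*Case 3.* For $\theta_1,\dots,\theta_N\in[-1,1]^K$, put $f_i=\sum_a\theta_{ia}\phi_a$. Fix all random choices of the algorithm, including those of a mediator. A reward array $y\in\{\pm1\}^{N\times T}$ then determines the execution and has probability
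$$\prod_{i=1}^N\prod_{t=1}^T\frac{1+y_{i,t}f_i(x_{i,t})}2 . \tag{6}$$
So the probability of every event is a polynomial of total degree at most $T$ in each block $\theta_i$.

Let $p_a(\theta)$ be the probability that $\hat x$ lies in cube $a$ when all blocks equal $\theta$. Let $b\in\{0,1\}^K$ have independent $\mathrm{Bernoulli}(s)$ entries, and define
$$S(z,s)=\mathbb E_b\sum_ab_a\,p_a(zb)=\sum_{r=0}^{NT}S_r(s)z^r .$$
Then $0\le S\le1$ on $[-1,1]\times[0,1]$. The coefficient $S_r$ is the expectation of a homogeneous polynomial of degree $r+1$ in $b$. Thus $\deg S_r\le r+1$ and $S_r(0)=0$. The event that $b$ has exactly one nonzero entry gives
$$S(\Delta,1/K)\ge(1-1/K)^{K-1}\bar p\ge\bar p/e. \tag{7}$$

*Privacy reduces the degree in $z$ to $2T$.* Fix $s$ and $|z_0|\le1/2$, and let $|w|\le1/(2N)$. Fix $i\ne j$. Compare the instance in which every block is $(z_0+w)b$ with the instance
$$\theta_j=(z_0+w)b,\qquad\theta_i=(z_0+(N-1)w)b,\qquad\theta_l=z_0b\quad(l\ne i,j).$$
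They have the same $F$ and the same $f_j$. In the second, only two blocks depend on $w$. By privacy and (6), $S(z_0+w,s)$ is therefore within $\delta$ of a polynomial of degree at most $2T$ in $w$.

The difference has degree at most $NT$. Rescale $w$ and apply Fact 2 with $\varrho=1/(NT)$ to its coefficient of order $2T+1$:
$$\frac{|\partial_z^{2T+1}S(z_0,s)|}{(2T+1)!}\le e\,\delta\,(2N^2T)^{2T+1}\le0.01 .$$
By Taylor's theorem, $\sum_{r\le2T}S_r(s)z^r$ is within $0.01$ of $S(z,s)$ for $|z|\le1/2$.

*The small bump height reduces it to $\mathcal O(1+T\Delta)$.* The truncated sum is bounded by $1.01$ for $|z|\le1/2$. Apply Fact 2 in the variable $2z$, with $\varrho=4\Delta$, to obtain
$$|S_r(s)|\Delta^r\le1.01\,e^{8T\Delta}\,2^{-r}\qquad(r\le2T).$$
Let $r_0=\lceil12T\Delta\rceil+7$. These bounds sum to less than $0.01$ over $r>r_0$. Hence
$$G(s)=\sum_{r\le\min\{r_0,2T\}}S_r(s)\Delta^r$$
is within $0.02$ of $S(\Delta,s)$ on $[0,1]$. It has degree at most $r_0+1$ and vanishes at zero. Markov's inequality and (7) give
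$$\frac{\bar p}e\le0.02+G(1/K)\le0.02+\frac{2.04\,(r_0+1)^2}K .$$
The right side is below $1/(2e)$ when $c_1$ is small and $K$ is large. ∎

**Proof of Theorem 1.** *Upper bounds.* The unit ball of the RKHS is uniformly equicontinuous. So there is a finite $X$ with $\max_XF\ge F(x^*)-\varepsilon/4$ on all admissible instances. Run Algorithm 2 with accuracy $\varepsilon/4$ and $\beta=\varepsilon/16$. By Lemma 6, the expected error is at most $\varepsilon/4+\varepsilon/2+4\beta=\varepsilon$, and the number of rounds is $\mathcal O(\Lambda)+\mathcal O^*(n/N+\sqrt n)$.

For the other two upper bounds, estimate $F$ at the same nodes by Case 3 or Case 1 of Lemma 7, and maximize the interpolant.

*Lower bounds.* Take $\Delta=4\varepsilon$. An algorithm with error at most $\varepsilon$ has $\bar p>1/2$. In particular $T\ge1$, since $\bar p=1/K$ without samples. None of the cases of Lemma 8 can apply. Case 1 gives $T\ge c_2n/N$. For Gaussian rewards, Case 2 gives $T\ge c_2\varepsilon^{-d/\nu}$.

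For bounded rewards, either $T\Delta>c_1\sqrt K$, so that $T\ge c_2\sqrt n$, or $T=\mathcal O(\sqrt n)$ and the leakage condition in Case 3 fails. The latter implies
$$\log(1/\delta)<(2T+1)\log(2N^2T)+\log300\le CT\log(N/\varepsilon).$$
Combining these bounds proves the theorem. ∎

**Proof of Theorem 2.** *Lower bounds.* Apply Lemma 8 to each action $x_{j,t}$. Whenever the lemma applies, the expected regret averaged over the $K$ instances is at least $T\Delta/2$. For a small constant $c_2$, its three cases apply with
$$\Delta=c_2(NT)^{-\nu/(2\nu+d)},\qquad\Delta=c_2T^{-\nu/d},\qquad\Delta=c_2T^{-2\nu/(2\nu+d)},$$
respectively. These give the terms $\bar R$, $T^{1-\nu/d}$ and $T^{d/(2\nu+d)}$.

*Upper bounds for all $N$.* Choose $X_1$ with $\max_{X_1}F\ge F(x^*)-1/T$ on all admissible instances. Given $\varepsilon_*\in(0,1]$, let $\ell_*\ge1$ be the first index with $2^{-\ell_*}\le\varepsilon_*$. Run Algorithm 3 with failure probability $\beta=1/(4T\ell_*)$ and leakage $\delta/\ell_*$ per phase, and stop at round $T$. Discretization and failures contribute $\mathcal O(1)$ to the expected regret.

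If all estimates are correct, the best point of $X_1$ is never removed, and every point of $X_{\ell+1}$ is within $4\varepsilon_\ell$ of it in value. So pulls in phase $\ell$ lose at most $8\varepsilon_\ell$. Lemma 7 gives
$$\mathbb ER(T)\le\mathcal O(\Lambda+T\varepsilon_*)+\mathcal O^*\Big(\frac{\varepsilon_*^{-1-d/\nu}}N+\sum_{\ell\le\ell_*}\varepsilon_\ell U_\ell\Big),$$
where $U_\ell$ is the value of $U$ in phase $\ell$. The fraction is at most $T\varepsilon_*$ whenever $\varepsilon_*\ge\bar R/T$.

- In (a), the sum is $\mathcal O^*(1+\varepsilon_*^{1-d/\nu})$. Take $\varepsilon_*=\max\{\bar R/T,\,T^{-\nu/d}\}$.
- In (b), the sum is $\mathcal O^*(\log(1/\delta))$. Take $\varepsilon_*=\bar R/T$.
- In (c), the sum is $\mathcal O(\varepsilon_*^{-d/\nu})$. Take $\varepsilon_*=\max\{\bar R/T,\,T^{-\nu/(\nu+d)}\}$.

*Upper bound for $N\ge T^2$.* Let $\varepsilon_*=T^{-2\nu/(2\nu+d)}$, with $\ell_*$ and $\beta$ defined as above. In phase $\ell$, run Algorithm 2 on $X_1$ with accuracy $\varepsilon_\ell$. Use the previous output as the default point, and play the last output after phase $\ell_*$.

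Here $n_\ell=\varepsilon_\ell^{-2-d/\nu}=\mathcal O(T^2)$, so $\lambda=\mathcal O^*(1)$ and $L=\mathcal O^*(\sqrt{n_\ell})=\mathcal O^*(T)$. By Lemma 5, an agent makes $\mathcal O^*(1)$ node pulls per phase in expectation. If the previous phase succeeded, each default pull loses at most $4\varepsilon_\ell$. The same bound holds trivially in the first phase. Therefore
$$\mathbb ER(T)\le\mathcal O^*\Big(\Lambda+\sum_{\ell\le\ell_*}\varepsilon_\ell\sqrt{n_\ell}+T\varepsilon_*\Big)=\mathcal O^*\big(\Lambda+T^{d/(2\nu+d)}\big).\qquad∎$$

**Proof of Theorem 3.** Clearly (b) implies (c).

Assume (c), and restrict to $\pm1$ rewards. As in (6), the probability of announcing $\omega$ is a polynomial $P_\omega(f_1,\dots,f_N)$ of degree at most $T$ in each block. Transferring a small vector between two agents leaves it unchanged in the interior of the cube, since a third agent sees $\omega$. This invariance is therefore a polynomial identity, and
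$$P_\omega(f_1,\dots,f_N)=P_\omega(NF,0,\dots,0).$$
The right side has degree at most $T$ in $F$. A uniform limit of such polynomials is again one, which proves (a).

Assume (a), and fix $\xi'>0$. Put $u_a=(2A_a-M_a)/m$ and $t_a=M_a/m$, so that $|u_a|\le t_a$. Let $\psi(t)=t^T-Tt+T-1$, which is nonnegative on $[0,\infty)$ and vanishes only at $t=1$. Define
$$W_\omega=p_\omega(u)+\xi'+\Gamma\sum_a\psi(t_a).$$
By continuity, there is $\tau>0$ such that $p_\omega(u)\ge-\xi'$ for all $\omega$ when $\max_at_a\le1+\tau$. If $t=\max_at_a>1+\tau$, then $|p_\omega(u)|/t^T$ is bounded above and $\psi(t)/t^T$ is bounded away from zero. So some $\Gamma$, independent of $m$, makes every $W_\omega$ nonnegative. Since $\sum_\omega p_\omega\equiv1$, these polynomials form a weight system of degree $T$.

As $m\to\infty$, we have $\mathbb E_Fp_\omega(u)\to p_\omega(F)$ uniformly in $F$, and $\mathbb E_F\psi(t_a)\to0$. By Lemma 3, Algorithm 1 has zero leakage against every coalition, and its output probabilities tend uniformly to $(p_\omega(F)+\xi')/(1+|\Omega|\xi')$. Choose $\xi'$ small and then $m$ large. For $N>4mK$ we have $\lfloor4\lambda\rfloor=0$, so the algorithm uses $L=T$ pulls per agent. This proves (b). ∎
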